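# On the Round Complexity of the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

Keywords: resource allocation, polymatroid, scaling algorithm, parallel algorithm, saturation capacity.

## Abstract

The general resource allocation problem distributes $B$ units among $n$ variables so as to maximize a separable concave function under submodular constraints. Hochbaum's scaling algorithm, as corrected by Moriguchi and Shioura, queries the constraints $\mathrm{O}(n\log(B/n))$ times in sequence and uses saturation capacities as well as feasibility checks. We ask how many rounds of queries are needed when each round may contain $n^{\mathrm{O}(1)}$ queries and other computation is not counted.

We give an exact randomized polynomial-time algorithm that uses only feasibility checks and takes $\mathrm{O}((n^{1/3}L^{2/3}+L)\log^3 n)$ expected rounds, where $L=1+\log B/\log n$. We also prove that $\Omega(\min\{n,\log B\}/\log n)$ rounds are necessary, even for minimizing a sum of squares and even with saturation capacities. Together with a known bound for matroids, this shows that the algorithm is optimal up to powers of $\log n$, for either kind of query, when $n\le B\le 2^{\mathrm{polylog}(n)}$ or $\log B=\Theta(n)$. A gap remains between these two ranges.

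## 1 Introduction

We consider the general resource allocation problem (see Ibaraki and Katoh (1988)):

$$
\text{(GAP)}\quad\left|\begin{array}{ll}\text{Maximize}&\sum_{j=1}^n f_j(x_j)\\ \text{subject to}& x(N)=B,\\ & x(A)\le r(A)\quad(A\subseteq N),\\ & x\in\mathbb Z_+^n.\end{array}\right.
$$

Here $N=\{1,\dots,n\}$ with $n\ge2$, $x(A)=\sum_{j\in A}x_j$, each $f_j:\mathbb Z\to\mathbb R$ is concave, $B$ is a positive integer, and $r:2^N\to\mathbb Z$ is submodular. We assume that the constraints have a solution. Lower bounds $x\ge l$ are covered by a translation, which replaces $B$ with $B-l(N)$.

Call $x\in\mathbb Z_+^n$ *feasible* if $x(N)\le B$ and $x(A)\le r(A)$ for all $A$. Algorithms for (GAP) use two kinds of queries. A *feasibility check* decides whether an integer vector is feasible. The *saturation capacity* $\widehat c(x,j)$ of a feasible $x$ is the largest amount by which $x_j$ can be increased without losing feasibility.

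Hochbaum (1994) proposed a scaling algorithm with $\mathrm O(n\log(B/n))$ feasibility checks. Moriguchi and Shioura (2004) showed that it can fail, repaired it by means of saturation capacities, and asked whether these are really more expensive. The decomposition algorithm of Groenevelt (1991) uses $\mathrm O(n^2)$ saturation capacities. Schoot Uiterkamp et al. (2020) survey these bounds. For a general $r$, every query is a submodular minimization problem, and these algorithms saturate the variables one after another.

This paper asks how much of that sequential dependence is necessary, and whether saturation capacities reduce it. We follow the model of Karp et al. (1988). An algorithm knows $n$ and $B$ and may evaluate the $f_j$, but learns about $r$ only through queries. A *round* is a batch of $n^{\mathrm O(1)}$ queries chosen from the answers of earlier rounds. Only rounds are counted.

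The special case of finding a matroid base is well studied. Karp et al. (1988) proved that $\mathrm O(\sqrt n)$ rounds suffice and $\Omega((n/\log n)^{1/3})$ are necessary. Khanna et al. (2025) lowered the exponent of the upper bound to $7/15$. Their preprint (Khanna et al. 2026), cited here from memory and not used below, reaches $1/3$ up to logarithmic factors. We claim nothing new for matroids. Applying these algorithms to (GAP) directly requires a matroid on up to $nB$ elements. Scaling does not avoid this, because a polymatroid restricted to a coarser grid need not be a polymatroid. This is the phenomenon behind the first counterexample of Moriguchi and Shioura.

Put $L=1+\log B/\log n$. Our main result, Theorem 4.2, is that feasibility checks alone solve (GAP) exactly in

$$\mathrm O\big((n^{1/3}L^{2/3}+L)\log^3 n\big)$$

expected rounds. Two ideas give this bound. First, Hochbaum's rule of dropping a variable when a large step fails is harmless if only the total allocation matters, and a random process applies this rule to many variables at once. Second, we solve (GAP) on all the prefixes $\{1,\dots,p\}$ of $N$ together, so that different groups of variables can work at different scales simultaneously. The total work is polynomial, but much larger than that of the sequential algorithms.

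In the other direction, Theorem 5.1 shows that $\Omega(\min\{n,\log B\}/\log n)$ rounds are needed for the fixed objective $-\sum_jx_j^2$, even with queries stronger than saturation capacities. Thus the constraints themselves can force a succession of scaling phases.

## 2 Polymatroids and the Greedy Algorithm

We write $[p]=\{1,\dots,p\}$, $\chi_U$ for the characteristic vector of $U$, $e^j=\chi_{\{j\}}$, $U+j=U\cup\{j\}$, and $x\wedge y$ for the componentwise minimum.

A *rank function* is a nondecreasing submodular $\rho:2^N\to\mathbb Z$ with $\rho(\emptyset)=0$. Put $P(\rho)=\{x\in\mathbb Z^n_+\mid x(A)\le\rho(A)\ (A\subseteq N)\}$. The feasible vectors of (GAP) form such a set, so we assume that $r$ is a rank function with $r(N)=B$. We use three standard facts (see Fujishige (1991)).

**(P1)** Every vector that is maximal among the members of $P(\rho)$ supported on $A$ has sum $\rho(A)$. The vector with components $\rho([q])-\rho([q-1])$ belongs to $P(\rho)$.

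**(P2)** For $u\in\mathbb Z_+^n$, we have $\{x\in P(\rho)\mid x\le u\}=P(\rho^u)$ for the rank function $\rho^u(A)=\min_{S\subseteq A}\{\rho(S)+u(A\setminus S)\}$.

**(P3)** For $z\in P(\rho)$, we have $\{y\ge0\mid z+y\in P(\rho)\}=P(\rho_z)$ for the rank function $\rho_z(A)=\min_{S\supseteq A}\{\rho(S)-z(S)\}$.

A *unit* is a pair $(j,v)$ with $j\in N$ and $1\le v\le B$. Order the units by decreasing $f_j(v)-f_j(v-1)$, breaking ties lexicographically. The units of each variable then appear in increasing order of $v$.

The *greedy algorithm on $[p]$* starts from $x=0$ and scans the units. At $(j,v)$ it adds $e^j$ to $x$ if $j\le p$ and the result is feasible. Let $x^p$ be its output.

**Theorem 2.1** (Federgruen and Groenevelt (1986)). *The vector $x^n$ is an optimal solution of* (GAP).

Let $u(j,v)$ be the vector whose $i$-th component counts the units of variable $i$ that precede $(j,v)$. Its $j$-th component is $v-1$. Binary search computes it with $\mathrm O(n\log(2B))$ evaluations of the objective and no queries.

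Once a unit is rejected, so are all later units of the same variable. Hence, for $u=u(j,v)$, the greedy algorithm on $[p]$ holds the vector $x^p\wedge u$ when it reaches $(j,v)$. This vector is maximal among the members of $P(r^u)$ supported on $[p]$. By (P1),

$$r^u([p])=\sum_{i\le p}\min\{x^p_i,u_i\}\qquad(p=1,\dots,n).\tag{2.1}$$

The next lemma replaces the proximity theorem. It needs only a vector with nearly the right sum, which may be far from $x^p$.

**Lemma 2.2.** *Let $j\le p$, $u=u(j,v)$, and $\eta\in\mathbb Z_+$. Suppose that $z\in P(r^u)$ is supported on $[p]$ and $z(N)\ge r^u([p])-\eta$. If $z+(\eta+1)e^j$ is feasible, then $x_j^p\ge v$. Otherwise $x^p_j\le v-1+\eta$.*

*Proof.* All vectors in this proof are supported on $[p]$. Put $u'=u+Be^j$ and $\sigma=r^{u'}([p])-r^u([p])$. If $y$ is maximal in $P(r^u)$, then $y+\widehat c(y,j)e^j$ is maximal in $P(r^{u'})$, so $\widehat c(y,j)=\sigma$. The vector $z$ lies below some such $y$, and $z+\widehat c(z,j)e^j\in P(r^{u'})$. Therefore
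$$\sigma\le\widehat c(z,j)\le\sigma+\eta.$$

Take $y=x^p\wedge u$. If $\widehat c(z,j)\ge\eta+1$, then $\widehat c(y,j)=\sigma\ge1$, so the greedy algorithm accepts $(j,v)$. Otherwise $\sigma\le\eta$. Since $x^p\ge y$ is feasible, we then have $x_j^p\le y_j+\sigma\le v-1+\eta$. □

## 3 Saturating Many Variables at Once

This section constructs the vectors required by Lemma 2.2. We begin with an arbitrary family $\mathcal I$ of subsets of an $m$-element set $E$ that contains $\emptyset$ and is closed under taking subsets.

A *trial* on $X\subseteq E$ picks each element of $X$ independently with probability $1/2$, lists the picked elements in random order, and tests all prefixes for membership in $\mathcal I$. This takes one round. An element *stops* the trial if it ends the shortest prefix outside $\mathcal I$.

Testing random prefixes goes back to Karp et al. (1988). Repeatedly peeling off the elements involved in the first failure is an idea of Khanna et al. (2025). The analysis below uses no exchange property.

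**Procedure split$(E,\mathcal I)$**

**Step 0:** If $m\le64$, test all singletons. Return one that lies in $\mathcal I$ as $U$, or return $J=E$ if there is none. If $m>64$, put
$$X_1=E,\quad T=\lfloor4m^{1/3}\rfloor+1,\quad \delta=\frac1{64m^2},\quad \alpha=\frac1{\lceil16\ln(1/\delta)\rceil}.$$

**Step 1:** For $t=1,\dots,T$, run $100m^2/\delta$ independent trials on $X_t$. Let $C_t$ consist of the elements that stop at least a fraction $2\delta$ of them, and put $X_{t+1}=X_t\setminus C_t$.

**Step 2:** If $|X_{T+1}|<m/2$, go to Step 3. Otherwise take a uniformly random $U\subseteq X_{T+1}$. Return it if $U\in\mathcal I$ and $|U|\ge m/8$, and report failure if not.

**Step 3:** Form $W$ by keeping each element of $E$ independently with probability $1-\alpha$. For each $t$, draw $2/\delta$ lists. Each list picks the elements of $X_t\cap W$ independently with probability $1/(2-2\alpha)$ and orders them randomly. Put $j\in C_t\setminus W$ into $J$ if a list for $t$ has a prefix $U_j\in\mathcal I$ with $U_j+j\notin\mathcal I$. Return $J$ if $|J|\ge\alpha m/16$, and report failure if not. □

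**Lemma 3.1.** *Procedure split uses $\mathrm O(m^{1/3})$ rounds of polynomially many tests. With probability $\Omega(1/\log(2m))$ it does not report failure. In that case it returns one of the following:*

*(a) a set $U\in\mathcal I$ with $|U|\ge m/64$;*

*(b) a set $J$ of size $\Omega(m/\log(2m))$ such that each $j\in J$ has a set $U_j\subseteq E\setminus J$ with $U_j\in\mathcal I$ and $U_j+j\notin\mathcal I$.*

*Proof.* Only the success probability for $m>64$ needs proof. Let $\pi_j(X)$ be the probability that $j$ stops a trial on $X$. By Chebyshev's inequality, an element with $\pi_j(X_t)<\delta$ enters $C_t$ with probability at most $1/(100m^2)$. An element with $\pi_j(X_t)>4\delta$ stays out with at most the same probability. As $T\le m$, with probability at least $0.99$ we have, for all $t$,

$$\pi_j(X_t)\ge\delta\quad(j\in C_t),\qquad \sum_{j\in X_{t+1}}\pi_j(X_t)\le\frac1{16m}.\tag{3.1}$$

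Fix an outcome of Step 1 that satisfies (3.1).

*Analysis of Step 1.* Let $X(\theta)$ contain each element of $X$ independently with probability $\theta$, and put $\mu_X(\theta)=\Pr[X(\theta)\in\mathcal I]$. For $j\in X$, let $\iota_j(\theta)$ be the probability that $V=(X\setminus\{j\})(\theta)$ satisfies $V\in\mathcal I$ and $V+j\notin\mathcal I$. Then

$$-\mu_X'(\theta)=\sum_{j\in X}\iota_j(\theta),\qquad \pi_j(X)=\int_0^{1/2}\iota_j(\theta)\,d\theta.\tag{3.2}$$

The first identity is the Margulis–Russo formula (Russo 1981). For the second, generate a trial by giving the elements independent uniform labels in $[0,1]$ and listing those with labels at most $1/2$ in increasing order.

The indicators of the events $X(\theta)\in\mathcal I$ and $j\in X(\theta)$ have covariance $-\theta(1-\theta)\iota_j(\theta)$. Summing over $j\in C\subseteq X$ and applying the Cauchy–Schwarz inequality gives

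$$\sum_{j\in C}\iota_j(\theta)\le\frac12\sqrt{\frac{|C|}{\theta(1-\theta)}}\le\sqrt{\frac{|C|}{2\theta}}\qquad(0<\theta\le1/2).\tag{3.3}$$

We claim that $\mu_{X_{T+1}}(1/2)\ge1/4$. Suppose not. Then $\mu_{X_t}(1/2)<1/4$ for all $t$, and each $\mu_{X_t}$ is a strictly decreasing polynomial on $[0,1]$. Let $a_t<b_t<c_t<1/2$ be the points where it equals $3/4$, $1/2$, and $1/4$.

Take $X=X_t$ and $Y=X_{t+1}$. Integrating $-\mu'_X$ over $[a_t,b_t]$ and using (3.1)–(3.3), we obtain

$$\frac14\le\sqrt{2|C_t|}\,\big(\sqrt{b_t}-\sqrt{a_t}\big)+\frac18.\tag{3.4}$$

In particular, $C_t\neq\emptyset$.

Since $|\mu_X'|\le m$, we have $c_t-b_t\ge1/(4m)$. By (3.1) and (3.2), some $\theta\in[b_t,c_t]$ satisfies $\sum_{j\in Y}\iota_j(\theta)\le1/4$. Draw $X(\theta)$ and resample the elements of $Y$ one at a time. Resampling $j$ moves the set from inside $\mathcal I$ to outside with probability $\theta(1-\theta)\iota_j(\theta)$. So the set starts in $\mathcal I$ and ends outside with probability at most $1/16$. This event occurs whenever the initial set is in $\mathcal I$ and the fresh sample of $Y$ is not. Therefore
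$$\mu_X(\theta)\big(1-\mu_Y(\theta)\big)\le1/16.$$
As $\mu_X(\theta)\ge1/4$, we get $\mu_Y(\theta)\ge3/4$, and hence $a_{t+1}\ge b_t$.

The intervals $[a_t,b_t]\subseteq[0,1/2]$ thus have disjoint interiors, and (3.4) yields $\sum_t|C_t|^{-1/2}\le8$. By Hölder's inequality,
$$T\le\Big(\sum_t|C_t|^{-1/2}\Big)^{2/3}\Big(\sum_t|C_t|\Big)^{1/3}\le4m^{1/3}.$$
This contradicts the choice of $T$ and proves the claim.

*Analysis of Step 2.* If $|X_{T+1}|\ge m/2>32$, Chebyshev's inequality gives $\Pr[|U|<|X_{T+1}|/4]\le1/8$. By the claim, Step 2 succeeds with probability at least $1/8$.

*Analysis of Step 3.* Fix $j\in C_t$ and put $X'=X_t\setminus\{j\}$. Let $V$ be a uniformly random subset of $X'$, listed in random order. Let $\mathcal E$ be the event that some prefix $U$ of this list has $U\in\mathcal I$ and $U+j\notin\mathcal I$. By (3.1), $\Pr[\mathcal E]\ge\delta$.

Independently draw $Z=X'(2\alpha)$, and put $W'=X'\setminus(Z\setminus V)$. Then $W'$ is distributed as $W\cap X'$. Given $W'$, the list $V$ is distributed as a list of Step 3 when $j\notin W$.

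We show that conditioning on $\mathcal E$ hardly changes the law of $W'$. The law of the set $V$ given $\mathcal E$ has relative entropy at most $\ln(1/\delta)$ with respect to the uniform law. Shearer's inequality (Chung et al. 1986) states that restricting a random vector to an independent random set of coordinates, which contains each coordinate with probability $2\alpha$, retains on average at least a fraction $2\alpha$ of its entropy. Hence the relative entropy of $V\cap Z$ given $\mathcal E$, with respect to the uniform law on subsets of $Z$, averages at most $2\alpha\ln(1/\delta)\le1/8$. Now $W'$ is a function of $(Z,V\cap Z)$. By the data processing inequality and Pinsker's inequality, its conditional and unconditional laws have total variation distance at most $1/4$.

Let $\mathcal G$ be the event that $\Pr[\mathcal E\mid W']<\Pr[\mathcal E]/2$. Bayes' rule gives $\Pr[\mathcal G\mid\mathcal E]\le\Pr[\mathcal G]/2$, so $\Pr[\mathcal G]\le1/2$. Outside $\mathcal G$, at least one of $2/\delta$ independent lists satisfies $\mathcal E$ with probability greater than $1/2$. The event $j\notin W$ has probability $\alpha$ and is independent of $W\cap X'$. Thus $\Pr[j\in J]\ge\alpha/4$.

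When Step 3 is reached, the sets $C_t$ contain more than $m/2$ elements in total. So $|J|$ has expectation at least $\alpha m/8$. As $|J|\le m$, the step succeeds with probability at least $\alpha/16$. □

We now apply this to steps of length $s$ in a polymatroid. The input below consists of a rank function $\rho$ accessed by membership tests, a vector $z\in P(\rho)$, a nonempty set $D\subseteq N$, and a positive number $R\ge\rho_z(D)$.

**Procedure halve$(z,D,R)$**

**Step 0:** Put $E=D$ and $\kappa=2\lceil1+\ln|D|\rceil$.

**Step 1:** If $E=\emptyset$, output $z$. Otherwise put $s=\lceil R/(\kappa|E|)\rceil$ and $\mathcal I=\{U\subseteq E\mid z+s\chi_U\in P(\rho)\}$. Call *split*$(E,\mathcal I)$ until it succeeds.

**Step 2:** In case (a), set $z\leftarrow z+s\chi_U$. In case (b), set $E\leftarrow E\setminus J$. Go to Step 1. □

**Lemma 3.2.** *Procedure halve needs $\mathrm O(\log^2(2|D|))$ successful calls of split. It increases only components in $D$, and its output satisfies $z\in P(\rho)$ and $\rho_z(D)\le R/2$.*

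*Proof.* By (P3), case (a) decreases both $\rho_z(D)$ and $\rho_z(E)$ by exactly $s|U|\ge R/(64\kappa)$. It therefore occurs at most $64\kappa$ times. Case (b) removes a fraction $\Omega(1/\log(2|D|))$ of $E$, so it occurs $\mathrm O(\log^2(2|D|))$ times.

Consider $\rho_z(D)-\rho_z(E)$. It is zero initially, equals $\rho_z(D)$ at the end, and is unchanged in case (a). In case (b), for each $j\in J$, the vector $s\chi_{U_j}$ lies in $P(\rho_z)$ and $s\chi_{U_j+j}$ does not. So some $A\subseteq U_j\subseteq E\setminus J$ satisfies
$$\rho_z(A+j)\le s(|A|+1)-1\le\rho_z(A)+s-1.$$
By submodularity,
$$\rho_z(E)-\rho_z(E\setminus J)\le(s-1)|J|\le\frac R\kappa\cdot\frac{|J|}{|E|}.$$
Over the whole run, the ratios $|J|/|E|$ sum to at most $1+1/2+\dots+1/|D|\le\kappa/2$. □

## 4 A Pipelined Scaling Algorithm

Applying these procedures one scale at a time would cost about $n^{1/3}L$ rounds. We obtain a better bound by overlapping the scales. Put

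$$K=6n^2,\qquad\varepsilon_h=\lfloor B/K^h\rfloor,\qquad H=\lfloor\log_KB\rfloor+1,\qquad k=\min\{n,H\}.$$

Then $H\le L$, $\varepsilon_H=0$, and $K\varepsilon_{h+1}\le\varepsilon_h<K(\varepsilon_{h+1}+1)$. Divide $N$ into nonempty consecutive blocks $D_1,\dots,D_k$, each of size at most $\lceil n/k\rceil$.

For every $p$ we keep an integer vector $a^p$ that approximates $x^p$. Block $i$ *has level $h$* if
$$a^p_j\le x^p_j\le a^p_j+\varepsilon_h\qquad(p\in D_i,\ j\le p).$$
Zero vectors give level $0$. Level $H$ means exactness and implies all higher levels.

By (2.1), these vectors approximate the ranks of all prefixes for every $u=u(j,v)$. Their differences provide a good starting vector for *halve*, whichever unit is to be tested.

**Procedure refine$(i,h)$**

**Step 0:** Put $\eta=\lfloor\varepsilon_{h+1}/2\rfloor$. Put $\varepsilon(q)=\varepsilon_h$ for $q\in D_i$, and $\varepsilon(q)=\varepsilon_{h+2}$ for $q$ in earlier blocks. Perform Steps 1–3 in parallel for all $p\in D_i$, all $j\le p$, and all
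$$v=a_j^p+(\eta+1),\ a_j^p+2(\eta+1),\ \dots\quad\text{with }v\le\min\{B,a_j^p+\varepsilon_h\}.$$

**Step 1:** Put $u=u(j,v)$, $g_0=0$, and $g_q=\sum_{j'\le q}\min\{a^q_{j'},u_{j'}\}$. Define $z$, supported on $[p]$, by
$$z_q=\max\{0,\ g_q-g_{q-1}-n\varepsilon(q)\}\qquad(q\le p).$$

**Step 2:** Put $\rho=r^u$, $D=D_i\cap[p]$, and $R=2n^2\varepsilon_h$. Repeat $\lceil3\log_2K\rceil$ times: set $z\leftarrow$ *halve*$(z,D,R)$ and $R\leftarrow R/2$.

**Step 3:** Accept $(p,j,v)$ if $z+(\eta+1)e^j$ is feasible.

**Step 4:** Replace each $a_j^p$ by the largest $v$ for which $(p,j,v)$ was accepted, if there is one. □

By (P2), each membership test in Step 2 takes at most one feasibility check.

**Lemma 4.1.** *Suppose that block $i$ has level $h<H$ and all earlier blocks have level $h+2$. After refine$(i,h)$, block $i$ has level $h+1$. At most $2K$ values of $v$ are tested for each pair $(p,j)$.*

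*Proof.* Fix $(p,j,v)$ and put $b_q=\rho([q])-\rho([q-1])$. By (2.1),
$$\rho([q])-n\varepsilon(q)\le g_q\le\rho([q]).$$
As $\varepsilon(q)$ is nondecreasing in $q$, Step 1 gives

$$b_q-2n\varepsilon(q)\le z_q\le b_q\qquad(q\le p).\tag{4.1}$$

Thus $z\in P(\rho)$ by (P1), and $\rho_z(D)\le\rho([p])-z(N)\le2n^2\varepsilon_h$. The calls of *halve* are therefore valid. Since $2n^2\varepsilon_h<K^3(\varepsilon_{h+2}+1)$ and ranks are integers, Step 2 ends with $\rho_z(D)\le\varepsilon_{h+2}$.

The set $A=[p]\setminus D$ is the prefix formed by the earlier blocks. Step 2 does not change $z$ on $A$, so (4.1) gives $\rho_z(A)\le\rho(A)-z(A)\le2n^2\varepsilon_{h+2}$. By (P3) and submodularity,
$$\rho([p])-z(N)=\rho_z([p])\le\rho_z(A)+\rho_z(D)\le3n^2\varepsilon_{h+2}\le\varepsilon_{h+1}/2.$$
The left side is an integer, so it is at most $\eta$, and Lemma 2.2 applies to Step 3.

Let $a$ be the new value of $a^p_j$. Then $a\le x_j^p$. If the next value $v=a+\eta+1$ was tested, it was not accepted, and Lemma 2.2 gives $x_j^p\le a+2\eta$. If it was not tested, it exceeds $x^p_j$. In both cases $x_j^p\le a+\varepsilon_{h+1}$.

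Finally, the number of tested values is at most $\varepsilon_h/(\eta+1)<K(\varepsilon_{h+1}+1)/(\eta+1)\le2K$. □

A block needs nothing from later blocks, and it needs earlier blocks to be only two levels ahead. This allows the following schedule.

**Algorithm PIPELINE**

**Step 0:** Put $a^p=0$ for all $p$.

**Step 1:** For $\tau=0,1,\dots,H+2k-3$, run *refine*$(i,\tau-2i+2)$ simultaneously for all $i\in[k]$ with $0\le\tau-2i+2<H$. All these calls read the vectors $a^p$ as they were at the start of iteration $\tau$.

**Step 2:** Output $a^n$. □

**Theorem 4.2.** *Algorithm PIPELINE always outputs an optimal solution of* (GAP). *It can be run with $n^{\mathrm O(1)}$ feasibility checks per round and no other queries, in an expected number of rounds*
$$\mathrm O\big((n^{1/3}L^{2/3}+L)\log^3n\big).$$
*The expected number of arithmetic operations and evaluations of the $f_j$ is polynomial in $n$ and $\log B$.*

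*Proof.* By induction and Lemma 4.1, block $i$ has level $\max\{0,\tau-2i+2\}$ at the start of iteration $\tau$. At the end, block $k$ has level $H$. Hence $a^n=x^n$, which is optimal by Theorem 2.1.

An iteration handles at most $2Kn^2=12n^4$ triples $(p,j,v)$. Each needs $\mathrm O(\log^3n)$ successful calls of *split*, on at most $\lceil n/k\rceil$ elements. Let all triples make their next call at the same time, each running $\mathrm O(\log^2n)$ independent copies. By Lemma 3.1, a suitable constant ensures that every triple obtains a success with probability at least $1-1/(24n^4)$. Repeat until all have succeeded, which takes at most two repetitions in expectation.

An iteration therefore takes $\mathrm O((n/k)^{1/3}\log^3n)$ expected rounds, and there are at most $3H$ iterations. The bound follows from $k=\min\{n,H\}$ and $H\le L$. All other work is polynomial, including the computation of the vectors $u(j,v)$. □

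## 5 Lower Bounds

We now allow a stronger query. Given any $x\in\mathbb Z^n$ and sets $S_0\subseteq S_1\subseteq N$, it returns

$$\min\{r(S)-x(S)\mid S_0\subseteq S\subseteq S_1\}.\tag{5.1}$$

One such query suffices for a feasibility check, a saturation capacity, or a value of $r$. With a linear objective, one round of these queries solves (GAP) by Edmonds' greedy formula. A quadratic objective behaves differently.

**Theorem 5.1.** *Let $f_j(x_j)=-x_j^2$ for all $j$. Suppose that a randomized algorithm asks at most $Q$ queries* (5.1) *per round, and solves every instance with $n$ variables and budget at most $B$ with probability at least $2/3$. Then it uses $\Omega(\min\{n,\log B\}/\log(nQ))$ rounds in the worst case.*

The construction hides each layer behind a random subset of the preceding one. This device is due to Chakrabarty et al. (2022), who used it against evaluation queries. Their functions are minimized by a single query (5.1), so we add a random shift to each layer. The shift keeps a minimization from reaching the layers behind it.

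*Proof.* Put $M=180n^3Q$ and $w=\lceil\log_2(20nQ)\rceil$. Let $d$ be the largest integer with $2wd\le n-1$ and $(8nM)^{d+1}\le B$. Since at least one round is always needed, it suffices to assume $d\ge1$ and show that $d-1$ rounds are not enough.

*The instance.* Fix disjoint sets $A_1,\dots,A_d\subset N$ of size $2w$. For $t=1,\dots,d+1$, put $N_t=N\setminus(A_1\cup\dots\cup A_{t-1})$ and $s_t=(8nM)^{d+1-t}$. Put $\xi_1=Ms_1$, and choose independently and uniformly

- a $w$-element set $Y_t\subset A_t$ for $1\le t\le d$;
- an integer $\xi_t\in\{0,\dots,Ms_t-1\}$ for $2\le t\le d+1$.

We call $(\xi_t,Y_t)$ *layer $t$*. Let $\gamma_t$ be the cut function of the graph on $N_t$ whose edges are all pairs meeting $A_t$. Define $r_{d+1}(S)=\xi_{d+1}|S|$ for $S\subseteq N_{d+1}$. For $t\le d$ and $S\subseteq N_t$, define

$$r_t(S)=\xi_t|S|+s_t\gamma_t(S)+2ns_t\big(|S\cap(A_t\setminus Y_t)|-|S\cap Y_t|\big)+\mathbf 1[S\cap A_t=Y_t]\,r_{t+1}(S\setminus A_t).$$

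We show by downward induction that $r_t$ is submodular and

$$|r_t(S+j)-r_t(S)-\xi_t|\le4ns_t\qquad(j\in N_t\setminus S).\tag{5.2}$$

Both properties are clear for $t=d+1$. If they hold for $t+1$, then $|r_{t+1}|\le2nMs_{t+1}=s_t/4$, since $r_{t+1}(\emptyset)=0$. The last three terms of $r_t$ contribute at most $ns_t$, $2ns_t$, and $s_t/2$ to the left side of (5.2), which proves it for $t$.

For submodularity, consider $r_t(S+i+j)-r_t(S+i)-r_t(S+j)+r_t(S)$. If $i,j\notin A_t$, this is either zero or a second difference of $r_{t+1}$. Otherwise the cut term contributes $-2s_t$ and the last term at most $s_t$. It is nonpositive in both cases.

By (5.2) and the choice of $\xi_1$, the function $r=r_1$ is nondecreasing, so it is a rank function. We use the budget $r(N)=nMs_1\le B$, which does not depend on the random choices.

Each element of $N_{t+1}$ has $w$ neighbors in $Y_t$ and $w$ in $A_t\setminus Y_t$. Hence $\gamma_t(Y_t\cup V)$ is constant over $V\subseteq N_{t+1}$. It follows that

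$$r(Y_1\cup\dots\cup Y_{t-1}\cup V)=\text{const}+(\xi_1+\dots+\xi_{t-1})|V|+r_t(V)\qquad(V\subseteq N_t),\tag{5.3}$$

where the constant depends only on the layers before $t$.

*Its optimal solutions.* Put $\lambda_t=\xi_t+\dots+\xi_{d+1}$ and $\psi_t(S)=r_t(S)-\lambda_t|S|$. We have $0\le\lambda_{t+1}\le s_t/4$. By the estimates above, adding an element of $Y_t$ always decreases $\psi_t$, and adding an element of $A_t\setminus Y_t$ always increases it. Moreover, $\psi_t(Y_t\cup V)-\psi_{t+1}(V)$ is constant over $V\subseteq N_{t+1}$, and $\psi_{d+1}=0$. So both $Y=Y_1\cup\dots\cup Y_d$ and $Y\cup N_{d+1}$ minimize $\psi_1$.

Let $x$ be optimal, $\lambda=\lambda_1$, and $y=x\wedge\lambda\chi_N$. Then $y$ is a maximal feasible vector below $\lambda\chi_N$. Indeed, suppose that $y+e^i$ is feasible and $x_i<\lambda$. Extend $y+e^i$ to a maximal feasible vector below $x+e^i$. By (P1) and (P2), the result is $x+e^i-e^j$ for some $j$ with $x_j>\lambda$, and it has a smaller sum of squares than $x$.

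By (P1) and (P2), every minimizer $S$ of $\psi_1$ therefore satisfies $y(N)=r(S)+\lambda|N\setminus S|$. This forces $y(S)=r(S)$ and $y_j=\lambda$ outside $S$. Consequently $x_j\le\lambda$ on $S$ and $x_j\ge\lambda$ outside $S$. Using the two minimizers above, we find

$$x_j=\xi_1+\dots+\xi_{d+1}\qquad(j\in N_{d+1}).\tag{5.4}$$

Note that $N_{d+1}\neq\emptyset$.

*What the queries reveal.* Fix the random bits of the algorithm. Consider a simulation in which round $t-1$, for $t=2,\dots,d$, is answered with $r_{t+1}$ replaced by zero. The queries of that round depend only on the layers before $t$. Fix those layers and one such query $(x,S_0,S_1)$.

The true and simulated functions agree on all sets that are not of the form in (5.3). On sets of that form, the query minimizes $r_t(V)-x'(V)$ plus a constant, where $x'_j=x_j-\xi_1-\dots-\xi_{t-1}$. If the query allows no such set, the answers agree. Otherwise $V$ ranges over an interval $V_0\subseteq V\subseteq V_1$.

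Except with probability at most $n(8ns_t+1)/(Ms_t)\le1/(20nQ)$, we have $|x'_j-\xi_t|>4ns_t$ for all $j\in N_t$. Inequality (5.2) also holds for the simulated function. Hence both functions are then minimized on the interval at
$$V^*=V_0\cup\{j\in V_1\mid x_j'>\xi_t\}.$$
This set is independent of $Y_t$. So $V^*\cap A_t=Y_t$ has probability at most $\binom{2w}{w}^{-1}\le1/(20nQ)$. When this does not happen, the two functions agree at $V^*$.

Thus each simulated answer is wrong with probability at most $1/(10nQ)$. There are at most $nQ$ queries, so the simulation equals the true run with probability at least $9/10$. The simulated output is independent of $\xi_{d+1}$, and satisfies (5.4) with probability at most $1/M$. The algorithm succeeds with probability at most $1/10+1/M<2/3$. □

We combine this with the known bound for matroids.

**Theorem 5.2** (Karp et al. (1988)). *A randomized algorithm that finds a base of every $n$-element matroid with $n^{\mathrm O(1)}$ independence tests per round needs $\Omega((n/\log n)^{1/3})$ expected rounds.*

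**Corollary 5.3.** *Let $B\ge n$. Consider a randomized algorithm that asks $n^{\mathrm O(1)}$ queries per round and always solves* (GAP) *for $f_j(x_j)=-x_j^2$ and budgets at most $B$. With feasibility checks and saturation capacities, its worst-case expected number of rounds is*
$$\Omega\big((n/\log n)^{1/3}+\min\{n,\log B\}/\log n\big).$$
*With feasibility checks alone, it is $\Omega((n/\log n)^{1/3}+L)$.*

*Proof.* If $r$ is a matroid rank function, either query is simulated by one independence test, and the optimal solutions are the bases. The budget $r(N)$ can be guessed: try all values in parallel and stop when an output is verified to be a base. Theorem 5.2 gives the first term of both bounds.

Theorem 5.1 and Markov's inequality give the second term of the first bound.

For the term $L$, take the constraints $x_1\le\beta$, $x_2\le B-\beta$, and $x_j\le0$ for $j\ge3$, with $\beta$ uniform in $\{0,\dots,B\}$. A round of $Q$ feasibility checks has at most $2Q+1$ possible outcomes, and the algorithm must determine $\beta$. □

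We close by comparing the two kinds of queries. Theorem 4.2 and Corollary 5.3 determine the number of rounds, up to powers of $\log n$, in three cases:

- For $n\le B\le2^{\mathrm{polylog}(n)}$, it is $n^{1/3}$, with or without saturation capacities.
- For $\log B=\Theta(n)$, it is $n$, with or without saturation capacities.
- For $\log B\ge n$ and feasibility checks alone, it is $\log B$.

In the first two cases, saturation capacities therefore save at most a polylogarithmic factor in rounds. This says nothing about the sequential time of a single query, which was the original question of Moriguchi and Shioura.

For $\log B=n^c$ with $0<c<1$, we have not closed the gap between $n^{1/3}+L$ and $n^{1/3}L^{2/3}$. It remains open whether $(n^{1/3}+L)\,\mathrm{polylog}(n)$ rounds always suffice.

## References

Chakrabarty, D., A. Graur, H. Jiang, A. Sidford. 2022. Improved lower bounds for submodular function minimization. *Proc. 63rd IEEE Sympos. Foundations of Computer Science*. arXiv:2207.04342.

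Chung, F. R. K., R. L. Graham, P. Frankl, J. B. Shearer. 1986. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* **43** 23–37.

Federgruen, A., H. Groenevelt. 1986. The greedy procedure for resource allocation problems: Necessary and sufficient conditions for optimality. *Oper. Res.* **34** 909–918.

Fujishige, S. 1991. *Submodular Functions and Optimization*. North-Holland, Amsterdam.

Groenevelt, H. 1991. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.* **54** 227–236.

Hochbaum, D. S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.* **19** 390–409.

Ibaraki, T., N. Katoh. 1988. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, Cambridge, MA.

Karp, R. M., E. Upfal, A. Wigderson. 1988. The complexity of parallel search. *J. Comput. System Sci.* **36** 225–253.

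Khanna, S., A. Putterman, J. Song. 2025. On the parallel complexity of finding a matroid basis. *Proc. 66th IEEE Sympos. Foundations of Computer Science*.

Khanna, S., A. Putterman, J. Song. 2026. A near-optimal parallel algorithm for finding matroid bases. Preprint.

Moriguchi, S., A. Shioura. 2004. On Hochbaum's proximity-scaling algorithm for the general resource allocation problem. *Math. Oper. Res.* **29** 394–397.

Russo, L. 1981. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* **56** 229–237.

Schoot Uiterkamp, M. H. H., M. E. T. Gerards, J. L. Hurink. 2020. On a reduction for a class of resource allocation problems. arXiv:2008.11829.
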